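# CROSS-VALIDATION AND THE JACKKNIFE UNDER NONSMOOTH LOSS: A SHARP CONDITION FOR REGULAR LINEAR RULES AND FORWARD LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

How smooth must the loss be for the jackknife and cross-validation estimates of excess error to agree to order $n^{-2}$? Gong (1982) obtained this rate from two derivatives. We answer the question, in probability, for linear rules of fixed dimension fitted by a smooth, nondegenerate concave criterion, when the data have a smooth, positive, rapidly decaying density.

Suppose the loss is a locally square integrable function of the margin, smooth outside a bounded interval, and let $\omega$ be the second $L^2$ modulus of smoothness of its rough part. The two estimates then differ by $O_p(n^{-2}+n^{-1/2}\omega(1/n))$. Among losses with $\omega(h)=O(h^\varepsilon)$ for some $\varepsilon>0$, the difference is $O_p(n^{-2})$ if and only if $\omega(h)=O(h^{3/2})$. Absolute error and hinge loss retain Gong's rate, while misclassification loss gives exact order $n^{-1}$. The same conclusions hold for forward logistic regression, including its variable selection by score tests, when the covariates are continuous and at least one is correlated with the response.

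**Key Words:** Excess error, cross-validation, jackknife, modulus of smoothness, forward logistic regression.

## I. Introduction

A physician builds a prediction rule from the records of $n$ patients. Scored on those same patients, the rule looks better than it is, and the shortfall is called the excess error. Two estimates of the excess error come from refitting the rule $n$ times, with a different patient removed each time. Both start from the loss of each refitted rule on its missing patient. Cross-validation subtracts the average loss of the original rule on the full sample. The jackknife subtracts the average loss of the refitted rules on the full sample. Our subject is the difference $D_n$ between the two estimates.

Efron (1982) found that $D_n$ is of order $n^{-2}$ for least squares with squared error, and conjectured a general relation. Gong (1982, Proposition 1) proved it when the loss is twice differentiable in the weights given to the observations and certain averages of the second derivatives stay bounded. She verified these conditions for least squares with squared error. They do not cover her main application, which counts misclassifications and selects variables, and there she relied on simulations. See also Efron (1983) and Gong (1986).

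The quantity $D_n$ is also the leave-one-out case of the bias correction of Burman (1989), who analyzes it by smooth expansions. Aghbalou, Portier and Sabourin (2022) study that correction for uniformly stable rules. Shao (1991) treats the jackknife for twice differentiable functionals, and Giordano et al. (2019) give finite-sample expansions for smooth estimating equations. Davison and Hall (1992) and Huang (2026) give higher-order results on estimates of misclassification rates, but they concern other comparisons. We know of no earlier necessary and sufficient condition for Gong's rate.

We give such a condition for linear rules satisfying the regularity conditions of Chapter III. These ask for a smooth density and a smooth fitting criterion, and they place no demand on the loss used for assessment. For a loss that is smooth outside a bounded interval and has some positive order of $L^2$ smoothness, Gong's rate holds in probability exactly when that order is at least $3/2$, in the sense that $\omega(h)=O(h^{3/2})$. Some cases follow.

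| Loss $\ell(u)$ at margin $u$ | Size of $D_n$ in probability |
|---|---|
| absolute error, quantile loss, hinge loss | $O_p(n^{-2})$ |
| $\lvert u\rvert^{\alpha}$, $0<\alpha<1$ | exact order $n^{-1-\alpha}$ |
| misclassification loss | exact order $n^{-1}$ |

Several tools are borrowed. Splitting a function into a mollified part and a remainder is standard in approximation theory (DeVore and Lorentz, 1993). Jiao and Han (2020) use moduli of smoothness to study the bias of the jackknife in the binomial model. We bound the density of an estimator by the Kac–Rice method; compare Skovgaard (1990). Treating a conditioned sum one half at a time is a device from conditional limit theory; see Janson (2001).

Chapter II gives definitions, and Chapter III proves the main result, Proposition 1. In Chapter IV we check its conditions for least squares and for the forward logistic regression rule studied by Gong. Chapter V treats kinked losses for rules that need not be linear and records the limits of our results. The more computational proofs are in the Appendix.

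## II. Definitions

Let $x_i=(t_i,y_i)$, $i=1,\dots,n$, be iid from $F$. Let $\hat F$ be their empirical distribution and $\hat F^{(j)}$ the empirical distribution without $x_j$, and put $\hat F^{(0)}=\hat F$. For a prediction rule $\eta$ and a measure of error $Q$, write $Q_{ij}=Q(y_i,\eta_{\hat F^{(j)}}(t_i))$. The two estimates of excess error are

$$\hat r_{\rm cross}=\frac1n\sum_{i=1}^n(Q_{ii}-Q_{i0}),\qquad \hat r_{\rm jack}=\frac1n\sum_{i=1}^nQ_{ii}-\frac1{n^2}\sum_{i,j=1}^nQ_{ij},$$

so that

$$D_n=\hat r_{\rm jack}-\hat r_{\rm cross}=\frac1{n^2}\sum_{i,j=1}^n(Q_{i0}-Q_{ij}).$$

We say that $D_n$ has *exact order* $c_n$ if $D_n=O_p(c_n)$ and $\liminf P(|D_n|>\delta c_n)>0$ for some $\delta>0$.

We take $Q=\ell(m)$, where the *margin* $m$ is a real number. In regression it is the residual. In classification it is the fitted score multiplied by $2y-1$.

Call $\ell$ *admissible* if $\ell=\ell_0+\ell_1$, where $\ell_0$ has a Lipschitz derivative and $\ell_1$ is a square integrable Borel function with compact support. Define

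$$\omega(h)=\sup_{|w|\le h}\|\ell_1(\cdot+w)-2\ell_1+\ell_1(\cdot-w)\|_2,\qquad \omega_n=\omega(1/n),\qquad \rho_n=n^{-1/2}\omega_n .$$

Here $\|\cdot\|_q$ refers to Lebesgue measure. A different decomposition of $\ell$ changes $\omega(h)$ by only $O(h^2)$.

A second difference has Fourier multiplier $-4\sin^2(w\xi/2)$. Plancherel's theorem and averaging over $w\in[0,h]$ therefore give

$$\omega(h)^2\asymp\int\min\{1,(h\xi)^4\}\,|\hat\ell_1(\xi)|^2\,d\xi .\tag{2.1}$$

Four examples will be useful.

1. If $\ell_1$ is absolutely continuous with a derivative of bounded variation, its second difference is $O(h)$ in $L^\infty$ and $O(h^2)$ in $L^1$. Hence $\omega(h)=O(h^{3/2})$. This covers every admissible convex loss.
2. For the misclassification loss $\ell(u)=1\{u\le0\}$, we have $\omega(h)\asymp h^{1/2}$.
3. For $\ell(u)=|u|^\alpha$ with $0<\alpha<1$, scaling gives $\omega(h)\asymp h^{\alpha+1/2}$.
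4. For a smooth bump function times $\sum_{k\ge1}2^{-k\alpha}\cos(2^ku)$ with $1<\alpha<3/2$, (2.1) gives $\omega(h)\asymp h^\alpha$. This loss is continuously differentiable, yet it will fail to have Gong's rate.

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $E[X;\Omega]$ for $E[X1_\Omega]$.

## III. The Order of the Difference Between Cross-Validation and the Jackknife

We begin with the conditions, continue with six lemmas about a single fitted model, and then prove the proposition.

**Regularity Conditions 1.** Write $x=(s,\zeta)$, where $s$ ranges over a Euclidean space and $\zeta$ over a finite set.

(a) $F$ has a positive density $f(s,\zeta)$, twice continuously differentiable in $s$. The density and these derivatives decay faster than every power of $|s|$.

(b) The estimate $\hat\beta\in\mathbb R^d$ maximizes $\sum_i\lambda(x_i,b)$, where $\lambda$ is concave in $b$ and three times continuously differentiable in $(s,b)$. With $g=\nabla_b\lambda$, there is a $\beta$ such that $Eg(x,\beta)=0$ and $H=-E\nabla_bg(x,\beta)$ is positive definite. On a ball $B$ centered at $\beta$, the first three derivatives of $\lambda$ in $b$ are bounded by a polynomial $\kappa(x)$ in $|s|$.

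(c) The margin is $m(x,\hat\beta)$, where $m(x,b)=a_0(x)+a(x)b$. For each $\zeta$, the scalar $a_0$ and the row vector $a$ are affine in $s$, the vector $a$ never vanishes, and $m(x,\beta)$ is not constant in $s$.

(d) The vectors $\partial g(x,\beta)/\partial s_l$, as $x$ and $l$ vary, span $\mathbb R^d$.

When no maximizer exists, the rule may be defined arbitrarily.

The next conditions allow the model to be chosen from the data. For a centered, square integrable vector function $\chi$, write $N_n=n^{-1/2}\sum_i\chi(x_i)$ and let $N$ be its normal limit.

**Regularity Conditions 2.** The rule chooses one model from a fixed finite list and fits it. There are a $\chi$ and a measurable function $\Sigma$, locally constant at almost every value of $N$, with two properties.

- With probability tending to one, $\hat F,\hat F^{(1)},\dots,\hat F^{(n)}$ all choose the model $\Sigma(N_n)$.
- Each model $S$ with $P\{\Sigma(N)=S\}>0$ satisfies Regularity Conditions 1.

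A single model satisfying Regularity Conditions 1 is a special case. Lemmas 1–6 concern such a model and an admissible loss.

Enlarge $\kappa$ so that $\kappa\ge1+|a_0|+|a|$, and put $\kappa_j=\kappa(x_j)$. Let $\hat\beta^{(j)}$ be the estimate from $\hat F^{(j)}$, and define

$$\Delta_j=n(\hat\beta-\hat\beta^{(j)}),\qquad \bar\Delta=\frac1n\sum_{j=1}^n\Delta_j,\qquad \psi(x)=H^{-1}g(x,\beta).$$

The law $G$ of $\psi(x)$ has mean zero and all moments. Thus the $G$-integral of any polynomial over $\{|z|>\sqrt n\}$ is smaller than every power of $1/n$. We call such terms *negligible*.

**Lemma 1.** The following hold if $B$ is small enough.

(i) For $b\in B$, $k\ge0$ and Borel $v$, we have $E[\kappa^k|v(m(x,b))|]\le C_k\|v\|_1$. Suppose further that $v$ is supported in a given compact interval, and that $\varphi$ is either $1$ or a given compactly supported $C^2$ function. Then $E[\varphi(x)v(m(x,b))]$ and its first two derivatives in $b$ are bounded on $B$ by $C\|v\|_1$.

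(ii) With probability tending to one, all the $\hat\beta^{(j)}$ exist, are unique, and satisfy $|\Delta_j|\le C\kappa_j\le\sqrt n$. Moreover,

$$\hat\beta-\beta=\frac1n\sum_i\psi(x_i)+o_p(n^{-1/2}),\qquad \bar\Delta=O_p(n^{-1}),\qquad \max_j|\Delta_j-\psi(x_j)|=o_p(1).$$

Part (ii) uses only conditions (a) and (b).

Next we smooth the loss. Fix a smooth even probability density $\nu$ supported in $[-1,1]$. For $A\in\{1,2,4,\dots\}$, let $\mu_A$ be the convolution of $\ell_1$ with $An\,\nu(An\,\cdot)$. Then $\|\mu_A\|_1\le\|\ell_1\|_1$, $\|\mu_A\|_2\le\|\ell_1\|_2$ and $\|\mu_A\|_\infty\le C\sqrt{An}$.

**Lemma 2.** For $k\ge2$ and $2\le q\le\infty$, with constants free of $A$,

$$\|\ell_1-\mu_A\|_2\le C\,\omega\Big(\frac1{An}\Big),\qquad \|\mu_{2A}-\mu_A\|_q+\frac{\|\mu_A^{(k)}\|_q}{(An)^k}\le C_k(An)^{1/2-1/q}\,\omega\Big(\frac1{An}\Big).$$

Lemmas 1 and 2 are proved in the Appendix.

The main difficulty is that a rough loss is evaluated at $\hat\beta$, on the same points that produced $\hat\beta$. The way around it is that $\sqrt n(\hat\beta-\beta)$ still has a bounded density, apart from an unlikely event, after part of the sample has been fixed. For sums over the fixed part, $\hat\beta$ then behaves like a constant.

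For $0\le j\le n$ put

$$z_j=\sqrt n(\hat\beta^{(j)}-\beta),\qquad Y_j(z)=n^{-1/2}H^{-1}\sum_{i\ne j}g(x_i,\beta+z/\sqrt n).$$

Then $Y_j(z_j)=0$, and $\nabla Y_j(z)\to-I$ in probability, uniformly in $j$ and in bounded $z$. For a measurable function $\gamma(x,b)$, write $\bar\gamma(x,b)=\gamma(x,b)-\int\gamma(\cdot,b)\,dF$.

**Lemma 3.** (i) Fix $R,\tau>0$, and let $J$ be a nonrandom set of at least $\tau n$ indices. There is an event $E_J$, with probability tending to one, such that the following holds for large $n$.

Given the observations outside $J$, the law of $Y_j(z)$ restricted to $E_J$ has a continuous density $p_{j,z}$. Uniformly in $j$, $|z|<R$, $w$ and the given observations,

$$p_{j,z}(w)\le C_\tau,\qquad |p_{j,z}(w)-p_{j,z}(0)|\le C_\tau|w|+o(1).\tag{3.1}$$

If $\Phi(z)\ge0$ depends only on $z$ and the observations outside $J$, then for every $\Gamma>0$,

$$E\big[\Phi(z_j);\,E_J,\ |z_j|<R,\ 0<|\det\nabla Y_j(z_j)|\le\Gamma\big]\le\Gamma\int_{|z|<R}E[\Phi(z)p_{j,z}(0)]\,dz.\tag{3.2}$$

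(ii) There are events $\Omega_{n,R}\subset\{\max_j|z_j|<R\}$, with $\lim_{R\to\infty}\liminf_nP(\Omega_{n,R})=1$, such that for large $n$, every $\gamma$, every nonrandom index set $I$ and every $0\le j\le n$,

$$E\Big[\Big(\sum_{i\in I}\bar\gamma(x_i,\hat\beta^{(j)})\Big)^2;\Omega_{n,R}\Big]\le C_R\,|I|\sup_{|b-\beta|\le R/\sqrt n}E\gamma(x,b)^2.\tag{3.3}$$

**Proof of Lemma 3.** By (d), choose points $x^1,\dots,x^d$ and coordinates $l_1,\dots,l_d$ such that the vectors $\partial g(x^r,\beta)/\partial s_{l_r}$ are linearly independent. Let $O$ be a small box around $(x^1,\dots,x^d)$, with the discrete coordinates fixed. For a block of $d$ observations conditioned to lie in $O$, let $V$ be the sum of $H^{-1}g(x,b)$ over the block.

For $b$ near $\beta$, the derivative of $V$ in the $d$ chosen coordinates is uniformly close to a fixed invertible matrix. As a function of those coordinates, $V$ is therefore injective, with Jacobian bounded away from zero. It follows that $V$ has bounded support and bounded density, uniformly in such $b$.

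Its characteristic function $\varphi_V$ consequently satisfies

$$\int|\varphi_V|^2\le C,\qquad |\varphi_V(\xi)|\le\exp\{-c\min(1,|\xi|^2)\}.$$

The first bound is Plancherel's theorem. For the second, let $\tilde V$ be an independent copy, so that $1-|\varphi_V(\xi)|^2=2E\sin^2\{\xi\cdot(V-\tilde V)/2\}$. Within a fixed ball, the set of $w$ with $|\sin(\xi\cdot w/2)|\le\epsilon\min(1,|\xi|)$ has volume $O(\epsilon)$, uniformly in $\xi\ne0$. For small $\epsilon$, $V-\tilde V$ avoids this set with probability at least $1/2$, which gives the bound.

Form $\lfloor|J|/d\rfloor$ disjoint blocks in $J$, and call a block *good* if it falls in $O$. Let $E_J$ be the event that the number of good blocks is at least half its expectation. Condition on which blocks are good, on all observations outside the good blocks, and on the block containing $j$, if there is one.

On $E_J$, the vector $Y_j(z)$ is then a constant plus $n^{-1/2}$ times a sum of $M\ge c_\tau n$ independent copies of $V$. Its characteristic function has modulus at most $e^{-c_\tau'|\xi|^2}$ for $|\xi|\le\sqrt n$. The integral of that modulus over $|\xi|>\sqrt n$ is at most $Cn^{d/2}e^{-c(M-2)}$. Fourier inversion, followed by averaging over the extra conditioning, gives continuity and (3.1).

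To prove (3.2), fix the observations outside $J$ and let $\mathcal O\subset\{|z|<R\}$ be open. If $z_j\in\mathcal O$ and $0<|\det\nabla Y_j(z_j)|\le\Gamma$, the inverse function theorem gives

$$\liminf_{\epsilon\downarrow0}\frac{\operatorname{vol}\{z\in\mathcal O:|Y_j(z)|<\epsilon\}}{\operatorname{vol}\{w:|w|<\epsilon\}}\ge\frac1\Gamma .$$

Take the conditional expectation on $E_J$. By Fatou's lemma, Fubini's theorem and bounded convergence, the conditional probability that this event and $E_J$ both occur is at most $\Gamma\int_{\mathcal O}p_{j,z}(0)\,dz$. Outer regularity extends the bound to Borel sets, and (3.2) follows.

For (ii), divide the indices into halves $J_1$ and $J_2$. Let $\Omega_{n,R}$ be the event that $E_{J_1}$ and $E_{J_2}$ occur and that, for all $j$, we have $|z_j|<R$ and $0<|\det\nabla Y_j(z_j)|\le2$. Lemma 1 gives the claim about its probability. Apply (3.2) with $J=J_2$ and

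$$\Phi(z)=\Big(\sum_{i\in I\cap J_1}\bar\gamma(x_i,\beta+z/\sqrt n)\Big)^2.$$

For fixed $z$ the summands are independent and centered, so $E\Phi(z)\le|I|\sup_bE\gamma(x,b)^2$. Exchanging the halves and combining the two bounds proves (3.3). ∎

We can now approximate $D_n$ by a single sum. Define

$$\gamma_A(x,b)=\mu_A(m(x,b))-\int\mu_A(m(x,b-z/n))\,G(dz).$$

**Lemma 4.** We have $D_n=O_p(n^{-2}+\rho_n)$. For each fixed $A$,

$$D_n=\frac1n\sum_i\bar\gamma_A(x_i,\hat\beta)+e_A+O_p(n^{-2})+o_p(\rho_n),\tag{3.4}$$

where $E[|e_A|;\Omega_{n,R}]\le C_Rn^{-1/2}\omega(1/(An))$ and $C_R$ is free of $A$.

**Proof of Lemma 4.** For a function $L$ of $b$, let $\mathcal D[L]=n^{-1}\sum_{j=1}^n\{L(\hat\beta)-L(\hat\beta^{(j)})\}$. Suppose the supremum and the Lipschitz constant of $\nabla L$ on $B$ are $O_p(1)$. Then Taylor's theorem and Lemma 1 give

$$|\mathcal D[L]|\le O_p(1)\Big(\frac{|\bar\Delta|}n+\frac1{n^3}\sum_j|\Delta_j|^2\Big)=O_p(n^{-2}).$$

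This is the cancellation used by Efron and Gong. It applies to $n^{-1}\sum_i\ell_0(m(x_i,b))$ and, by Lemma 1(i), to $E\ell_1(m(x,b))$. Writing

$$L_v(b)=\frac1n\sum_i\{v(m(x_i,b))-Ev(m(x,b))\},$$

we obtain

$$D_n=\mathcal D[L_{\mu_A}]+e_A+O_p(n^{-2}),\qquad e_A=\mathcal D[L_{\ell_1-\mu_A}].$$

The bound on $e_A$ follows by applying (3.3) to each term, with Lemmas 1(i) and 2.

Put $W(z)=L_{\mu_A}(\hat\beta-z/n)$. Let $k\ge1$ and $|z|\le\sqrt n+1$. By (3.3) and Lemma 1(i), each partial derivative of order $k$ satisfies

$$E[|\partial^kW(z)|^2;\Omega_{n,R}]\le C_{R,k}\,n^{-1-2k}\|\mu_A^{(k)}\|_2^2.\tag{3.5}$$

For $k\ge2$, the right side is $O(\rho_n^2)$ by Lemma 2. Define $M_n\ge0$ by summing over all partial derivatives of orders $2$ to $d+2$:

$$M_n^2=\sum\int_{|z|\le\sqrt n+1}\frac{|\partial^kW(z)|^2}{(1+|z|)^{2d}}\,dz .$$

Then $M_n=O_p(\rho_n)$. Sobolev's inequality on unit balls gives $|\partial^2W(z)|\le CM_n(1+|z|)^d$ for $|z|\le\sqrt n$. On that set, $T(z)=W(z)-W(0)-\nabla W(0)\cdot z$ therefore satisfies

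$$|T(z)|+|\nabla T(z)|\le CM_n(1+|z|)^{d+2}.\tag{3.6}$$

Let $G_n$ be the empirical law of the $\Delta_j$. Then

$$\mathcal D[L_{\mu_A}]=-\nabla W(0)\cdot\bar\Delta-\int T\,dG_n .$$

We have $\|\mu_A'\|_2^2\le\|\mu_A\|_2\|\mu_A''\|_2=O(n^2\omega_n)$. By (3.5), the first term is thus

$$O_p(n^{-3/2}\omega_n^{1/2})=O_p\big(n^{-1/4}\sqrt{n^{-2}\rho_n}\big)=o_p(n^{-2}+\rho_n).$$

The second term is $O_p(\rho_n)$ by (3.6), since every moment of $G_n$ is $O_p(1)$. Taking $A=1$ proves the first assertion.

By Lemma 1(ii), $G_n$ converges weakly to $G$ in probability. Weak convergence is uniform over functions with a common bound and a common Lipschitz constant, and the moment bounds control large $|z|$. Hence (3.6) gives

$$\int T\,dG_n=\int_{|z|\le\sqrt n}T\,dG+o_p(\rho_n).$$

The integral over $|z|>\sqrt n$ is negligible, because $|W|\le C\sqrt{An}$ and $\nabla W(0)=O_p(1)$. Finally, $G$ has mean zero, so $-\int T\,dG=n^{-1}\sum_i\bar\gamma_A(x_i,\hat\beta)$. ∎

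For the lower bound, call a sequence of sample sizes $n\to\infty$ *rough* if, along it,

$$n^{3/2}\omega_n\to\infty\qquad\text{and}\qquad\omega\Big(\frac1{An}\Big)\le CA^{-\varepsilon}\omega_n\quad(A=1,2,4,\dots)\tag{3.7}$$

for some $\varepsilon>0$. In the next two lemmas, limits are taken along such a sequence.

**Lemma 5.** There are $q\in(2,3)$ and constants $A_0,c,C$ such that, for each fixed $A\ge A_0$ and each sequence $b_n\to\beta$:

(i) $\|\gamma_A(\cdot,b_n)\|_{L^r(F)}\le Cn^{1/2-1/r}\omega_n$ for $r\in\{2,q\}$ and large $n$;

(ii) $\gamma_A(\cdot,b_n)/\omega_n\to0$ weakly in $L^2(F)$;

(iii) $\|\gamma_A(\cdot,b_n)\|_{L^2(F)}\ge c\,\omega_n$ for large $n$.

The proof is in the Appendix. Parts (i) and (iii) show that the sum in (3.4) would fluctuate on the scale $\rho_n$ if $\hat\beta$ were constant. Part (ii) will show that fitting $\hat\beta$ and choosing a model cannot remove these fluctuations.

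**Lemma 6.** There is a $\delta>0$ such that, for every $\chi$ and every Lipschitz function $0\le\phi\le1$,

$$\liminf E[\phi(N_n);\,|D_n|>\delta\rho_n]\ge\delta\,E\phi(N).$$

**Proof of Lemma 6.** We may enlarge $\chi$ to contain $\psi$. Fix $A\ge A_0$, and put

$$U(x,z)=\frac{\bar\gamma_A(x,\beta+z/\sqrt n)}{\sqrt n\,\omega_n},\qquad X_n(z)=\sum_iU(x_i,z).$$

First hold $z$ fixed. Lemma 5(ii) gives $E\gamma_A=o(\omega_n)$. So for large $n$ we have $c\le nEU^2\le C$ and $nE|U|^q\le C$, and hence

$$|Ee^{i\theta U}|\le1-\frac{c\theta^2/2-C|\theta|^q}n .$$

There are therefore $\theta>0$ and $\sigma\in(0,1)$, free of $A$ and $z$, such that

$$\limsup|Ee^{i\theta U}|^n\le\sigma.\tag{3.8}$$

We also claim that, for every real $u$ and every vector $\xi$,

$$Ee^{iuU+i\xi\cdot\chi/\sqrt n}-Ee^{iuU}\,Ee^{i\xi\cdot\chi/\sqrt n}=o(1/n).\tag{3.9}$$

In $L^2(F)$ we have $e^{i\xi\cdot\chi/\sqrt n}-1=i\xi\cdot\chi/\sqrt n+o(n^{-1/2})$ and $e^{iuU}-1=O(n^{-1/2})$. It thus suffices to show that $\sqrt nE[(e^{iuU}-1)\chi]\to0$. The linear term $iu\sqrt nE[U\chi]$ tends to zero by Lemma 5(ii). For any $L>0$, the remainder is at most

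$$C\sqrt n\,E[\min(|U|,U^2)|\chi|]\le CLn^{-1/2}+C\big(E[|\chi|^2;|\chi|>L]\big)^{1/2}.$$

Letting $n\to\infty$ and then $L\to\infty$ proves (3.9).

Now let $J=\{1,\dots,\lceil\tau n\rceil\}$, with $\tau$ small. Let $X_n^*$ and $N_n^*$ be $X_n$ and $N_n$ with the terms in $J$ omitted, and put

$$\Phi(z)=\phi(N_n^*)\{1+\cos\theta X_n^*(z)\}.$$

By (3.3) with $I=J$, and because $E|N_n-N_n^*|^2\le C\tau$,

$$E[\phi(N_n)\{1+\cos\theta X_n(z_0)\}]\le E[\Phi(z_0);\Omega_{n,R}]+C_R\sqrt\tau+2P(\Omega_{n,R}^c).\tag{3.10}$$

Since $|\det\nabla Y_0(z_0)|\to1$ in probability, (3.2) bounds the first term on the right by

$$\int_{|z|<R}E[\Phi(z)p_{0,z}(0)]\,dz+o(1).$$

Let $k_\epsilon$ be a Lipschitz probability density on $\mathbb R^d$ supported in $\{|w|\le\epsilon\}$. By (3.1),

$$E[\Phi(z)p_{0,z}(0)]\le E[\Phi(z)k_\epsilon(Y_0(z))]+2C_\tau\epsilon+o(1).$$

For fixed $z$ we have $Y_0(z)=\Psi_n-z+o_p(1)$, where $\Psi_n=n^{-1/2}\sum_i\psi(x_i)$. Let $(N^*,\Psi)$ be the normal limit of $(N_n^*,\Psi_n)$. By (3.9), the joint characteristic function of the tight sequences $X_n^*(z)$ and $(N_n^*,\Psi_n)$ factors asymptotically. They are thus independent in every subsequential limit. With (3.8) this yields

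$$\limsup E[\Phi(z)k_\epsilon(Y_0(z))]\le(1+\sigma^{1-\tau})\,E[\phi(N^*)k_\epsilon(\Psi-z)].$$

The integral of the right side over all $z$ is $(1+\sigma^{1-\tau})E\phi(N^*)$, and $N^*$ is distributed as $\sqrt{1-\tau}\,N$. Apply the reverse Fatou lemma to the bounded integrands on $\{|z|<R\}$, and substitute in (3.10). Then let $\epsilon\to0$, $\tau\to0$ and $R\to\infty$, in that order. The result is

$$\limsup E[\phi(N_n)\cos\theta X_n(z_0)]\le\sigma E\phi(N).$$

By (3.4) and (3.7), $D_n/\rho_n=X_n(z_0)+e_A/\rho_n+o_p(1)$, with $E[|e_A|/\rho_n;\Omega_{n,R}]\le C_RA^{-\varepsilon}$. Letting $A\to\infty$ and then $R\to\infty$ gives

$$\liminf E[\phi(N_n)\{1-\cos(\theta D_n/\rho_n)\}]\ge(1-\sigma)E\phi(N).$$

Since $1-\cos\theta u\le\theta^2\delta^2/2+2\cdot1\{|u|>\delta\}$, the lemma follows for small $\delta$. ∎

**Proposition 1.** Assume Regularity Conditions 2, and let $\ell$ be admissible.

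(i) $\hat r_{\rm jack}-\hat r_{\rm cross}=O_p\big(n^{-2}+n^{-1/2}\omega(1/n)\big)$.

(ii) If $\omega(h)\asymp h^\alpha$ as $h\downarrow0$, with $0<\alpha<3/2$, then the difference has exact order $n^{-\alpha-1/2}$.

(iii) Suppose that $\omega(h)=O(h^\varepsilon)$ for some $\varepsilon>0$. Then, for every $0<\alpha\le3/2$,

$$\hat r_{\rm jack}-\hat r_{\rm cross}=O_p(n^{-\alpha-1/2})\quad\Longleftrightarrow\quad\omega(h)=O(h^\alpha).$$

In particular, the difference is $O_p(n^{-2})$ if and only if $\omega(h)=O(h^{3/2})$.

**Proof of Proposition 1.** Let $D_n^S$ be the difference for the fixed model $S$. With probability tending to one, $D_n=D_n^{\Sigma(N_n)}$. By continuous mapping, $P\{\Sigma(N_n)=S\}\to P\{\Sigma(N)=S\}$. There are finitely many models, so Lemma 4 proves (i).

Choose a point in the support of $N$ near which $\Sigma$ is constant, say equal to $S$. Choose a Lipschitz $0\le\phi\le1$ supported in that neighborhood, with $E\phi(N)>0$. Along any rough sequence, Lemma 6 gives

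$$\liminf P(|D_n|>\delta\rho_n)\ge\liminf E[\phi(N_n);|D_n^S|>\delta\rho_n]>0.\tag{3.11}$$

Under the hypothesis of (ii), the sequence of all sample sizes is rough. So (i) and (3.11) prove (ii).

Sufficiency in (iii) follows from (i). For necessity, suppose that $\omega(h)$ is not $O(h^\alpha)$. Since $\omega$ is monotone, $k^\alpha\omega(1/k)\to\infty$ along some sequence of integers $k$. Decrease $\varepsilon$ so that $\varepsilon<\alpha$ and $\omega(h)=o(h^\varepsilon)$.

For each such $k$, let $n$ maximize $n^\varepsilon\omega(1/n)$ over the integers $n\ge k$. Maximality gives

$$\omega\Big(\frac1{An}\Big)\le A^{-\varepsilon}\omega_n,\qquad n^\alpha\omega_n\ge k^\alpha\omega(1/k)\to\infty .$$

Because $\alpha\le3/2$, these $n$ form a rough sequence, and along it $n^{\alpha+1/2}\rho_n\to\infty$. By (3.11), $n^{\alpha+1/2}D_n$ is not tight. ∎

## IV. Checking the Conditions for Least Squares and Forward Logistic Regression

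Consider first least squares with an intercept, where $s=(t,y)$ has a density satisfying (a). Take $m=y-(1,t)b$ and $\lambda=-m^2/2$. Conditions (b) and (c) are immediate, and $\partial g/\partial y=(1,t)'$ gives (d). The linear model need not be correct.

This example also shows that the term $n^{-2}$ in Proposition 1 cannot be removed. With squared error, $D_n=-n^{-3}\sum_j\Delta_j'\hat H\Delta_j$, where $\hat H$ is the sample second moment matrix of $(1,t)$. Hence $n^2D_n\to-E\psi'H\psi<0$ in probability.

We turn to Gregory's rule for the chronic hepatitis data, described in Chapter V of Gong (1982). Here $y\in\{0,1\}$ and $t\in\mathbb R^p$. For $S\subset\{1,\dots,p\}$, let $t_S$ consist of the constant $1$ and the covariates in $S$. Put $\pi(u)=1/(1+e^{-u})$, and let $\hat\pi_i$ be the fitted probabilities from the logistic regression on $t_S$. The score statistic for adding covariate $k$ is

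$$Z_{k|S}=\frac{\sum_it_{ik}(y_i-\hat\pi_i)}{\sqrt{n\hat v_{k|S}}},\qquad \hat v_{k|S}=\min_b\frac1n\sum_i\hat\pi_i(1-\hat\pi_i)(t_{ik}-t_{iS}b)^2.$$

With a fixed critical value $z^*>0$, the rule has three steps. We use the score test in the screening step as well as in the forward step.

(A) Discard each covariate with $|Z_{k|\emptyset}|\le z^*$.

(B) Starting from $S=\emptyset$, repeatedly add the remaining covariate with the largest $|Z_{k|S}|$, as long as that value exceeds $z^*$.

(C) Fit the final model by maximum likelihood. The margin is $(2y-1)t_S\hat\beta_S$.

**Proposition 2.** Suppose that condition (a) holds with $s=t$ and $\zeta=y$, and that some covariate is correlated with $y$. Then rule (A)–(C) satisfies Regularity Conditions 2, so Proposition 1 applies. In particular, $D_n=O_p(n^{-2})$ for every admissible convex loss, and $D_n$ has exact order $n^{-1}$ for misclassification loss.

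The logistic model need not be correct, and the selected set need not converge in probability. The hypotheses hold for nonsingular normal covariates and a logistic response with a nonzero slope, which is the setting of Gong's simulations.

**Proof of Proposition 2.** Fix $S$ and take $\lambda=yt_Sb-\log(1+e^{t_Sb})$. Then

$$-E\lambda\ge E\big[\min\{P(y=0\mid t),P(y=1\mid t)\}\,|t_Sb|\big]\ge c|b| .$$

So $E\lambda$ has a maximizer $\beta_S$. Its Hessian is negative definite, and (b) holds for every $S$.

Suppose $\beta_S$ has a nonzero slope coefficient $\beta_{S,l}$. Then (c) holds. With $e_l$ the corresponding unit vector,

$$\frac{\partial g}{\partial t_l}=\{y-\pi(t_S\beta_S)\}e_l-\beta_{S,l}\,\pi'(t_S\beta_S)\,t_S'.$$

Subtracting the values at $y=1$ and $y=0$ puts $e_l$ in the span of these vectors. Every $t_S'$ is then in the span, and (d) holds.

Next consider the selection. The ratio $Z_{k|S}/\sqrt n$ is a smooth function of sample averages evaluated at $\hat\beta_S$, and $\hat v_{k|S}$ tends in probability to some $v_{k|S}>0$. Lemma 1(ii) and the delta method give

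$$Z_{k|S}=\sqrt n\,\tau_{k|S}+N_{k|S}+o_p(1),\qquad N_{k|S}=n^{-1/2}\sum_i\chi_{k|S}(x_i),$$

for constants $\tau_{k|S}$ and centered, square integrable functions $\chi_{k|S}$.

The responses enter $Z_{k|S}$ only through $\sum_it_{ik}y_i$ and $\hat\beta_S$. Therefore, for some vector $b_{k|S}$,

$$\chi_{k|S}(x)=y\,\big(v_{k|S}^{-1/2}t_k+t_Sb_{k|S}\big)+\text{a function of }t.$$

For fixed $S$, the coefficients of $y$ for different $k\notin S$ are linearly independent functions of $t$. Since $\operatorname{Var}(y\mid t)>0$, the vector $(\chi_{k|S})_{k\notin S}$ has a nonsingular covariance matrix.

We may take $\kappa=C(1+|t|)^3$ for every model. By Lemma 1(ii), deleting $x_j$ changes each of the sample averages above by $O_p(1)\kappa_j/n$, uniformly in $j$. Hence

$$\max_j|Z^{(j)}_{k|S}-Z_{k|S}|=O_p\big(n^{-1/2}\max_j\kappa_j\big)=o_p(1).\tag{4.1}$$

The chosen model is a fixed function of the signs of finitely many differences, of the forms $|Z_{k|S}|-z^*$ and $|Z_{k|S}|-|Z_{l|S}|$ with $k\ne l$. Drop $S$ from the subscripts. Each difference either diverges in probability with a fixed sign or equals, up to $o_p(1)$, one of

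$$\begin{array}{ll}|N_k|-z^*&\text{if }\tau_k=0,\\[2pt] |N_k|-|N_l|&\text{if }\tau_k=\tau_l=0,\\[2pt] \operatorname{sgn}(\tau_k)N_k-\operatorname{sgn}(\tau_l)N_l&\text{if }|\tau_k|=|\tau_l|>0.\end{array}$$

Let $\chi$ collect all the $\chi_{k|S}$. Each displayed expression is a continuous function of $N_n$, and by nonsingularity it is almost surely nonzero at $N$. Define $\Sigma$ from the signs of these expressions and of the divergent differences. Then $\Sigma$ is locally constant at almost every value of $N$. By (4.1), the full sample and all the deleted samples choose $\Sigma(N_n)$ with probability tending to one.

It remains to exclude models with zero slope. The constant $\tau_{k|\emptyset}$ is the correlation of $t_k$ with $y$. So, with probability tending to one, step (B) begins by adding a covariate correlated with $y$. Every $S$ with $P\{\Sigma(N)=S\}>0$ thus contains such a covariate. If the slope of $\beta_S$ were zero, the equations $Eg=0$ would force every covariate in $S$ to be uncorrelated with $y$. This verifies Regularity Conditions 2.

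The two stated rates follow from Examples 1 and 2 of Chapter II. The convention for classifying a point with margin zero is immaterial: (3.3) with $\gamma=1\{m=0\}$ shows that, with probability tending to one, none of the margins vanishes. ∎

## V. Some Remarks About Other Prediction Rules

For losses with kinks, Gong's rate does not require a linear rule or a smooth density. It is enough that the margin respond regularly to deletions and have a bounded weighted density.

For an arbitrary rule, let $m^{(j)}(x)$ be the margin of $x$ under the rule trained on $\hat F^{(j)}$, and put $m_{ij}=m^{(j)}(x_i)$.

**Proposition 3.** Let $\kappa\ge1$ be any function with $E\kappa^3<\infty$. Let $\mathcal M$ be a class of functions such that $E[\kappa^5|v(m(x))|]\le C\|v\|_1$ for all $m\in\mathcal M$ and all Borel $v$. Suppose that, with probability tending to one, for all $1\le i,j\le n$,

$$m^{(j)}\in\mathcal M,\qquad|m_{ij}-m_{i0}|\le\frac{C\kappa_i\kappa_j}n,\qquad\Big|\frac1n\sum_{l=1}^nm_{il}-m_{i0}\Big|\le\frac{C\kappa_i}{n^2}.$$

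If $\ell$ is locally absolutely continuous and $\ell'$ has bounded variation on $\mathbb R$, then $D_n=O_p(n^{-2})$.

**Proof of Proposition 3.** Take $\ell'$ right continuous, and let $\Lambda$ be its total variation measure. Put

$$M(u)=\int(1+n|w-u|)^{-2}\Lambda(dw),\qquad\text{so that}\qquad\|M\|_1=2\Lambda(\mathbb R)/n .$$

On the stated event, the interval between $m_{i0}$ and $m_{ij}$ lies within $C\kappa_i^2\kappa_j/n$ of $m_{ii}$. Its $\Lambda$-measure is therefore at most $C\kappa_i^4\kappa_j^2M(m_{ii})$, and

$$|\ell(m_{ij})-\ell(m_{i0})-\ell'(m_{i0})(m_{ij}-m_{i0})|\le Cn^{-1}\kappa_i^5\kappa_j^3M(m_{ii}).$$

Average over $i$ and $j$. The linear terms contribute $O_p(n^{-2})$, because $\ell'$ is bounded. Since $x_i$ is independent of $m^{(i)}$, we have $E[\kappa_i^5M(m_{ii});m^{(i)}\in\mathcal M]\le C/n$. Markov's inequality and $n^{-1}\sum_j\kappa_j^3=O_p(1)$ show that the remainders also contribute $O_p(n^{-2})$. ∎

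Our results are statements in probability, and Propositions 1 and 2 keep the dimension fixed. For smooth losses, Gong's proposition needs no density and is formulated almost surely; we do not extend it in those respects. The converse in Proposition 1(iii) leaves open losses so rough that $\omega(h)$ is not bounded by any positive power of $h$.

In Gong's simulations with misclassification loss, the correlation between the two estimates stays near $0.97$ as $n$ goes from 20 to 60. Proposition 2 suggests a reason why it shows no trend toward one: the difference has order $n^{-1}$, the usual order of the excess error itself. We have not proved a statement about these correlations.

## APPENDIX

### Proofs of Lemmas 1, 2 and 5

**Proof of Lemma 1.** (i) For each $\zeta$, choose a coordinate $s_l$ whose coefficient $c(b)$ in $m(x,b)$ is nonzero at $\beta$. Shrink $B$ so that $|c(b)|$ is bounded away from zero, and replace the variable $s_l$ by $u=m(x,b)$. The contribution of $\zeta$ to $E[\varphi\,v(m)]$ is

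$$\int v(u)\Big\{\frac1{|c(b)|}\int\varphi f\,ds_{-l}\Big\}du,$$

where $s_{-l}$ denotes the remaining coordinates.

By (a), the expression in braces is bounded uniformly in $u$ and $b$, even with $\kappa^k$ in place of $\varphi$. The first two derivatives of $s_l$ in $b$ are $O(1+|u|+|s_{-l}|)$. So (a) also permits two differentiations under the integral, with bounds uniform for $u$ in a compact interval.

(ii) All moments of $\kappa$ are finite, so $\max_j\kappa_j=o_p(n^{1/4})$. Take $B$ small. By the law of large numbers and the bound on third derivatives, with probability tending to one the Hessians of all the functions $n^{-1}\sum_{i\ne j}\lambda(x_i,b)$, $0\le j\le n$, are at most $-cI$ on $B$.

Suppose a concave function with this property has a gradient of sufficiently small norm $\epsilon$ at a point near $\beta$. Then it has a unique maximizer, within $\epsilon/c$ of that point. Applying this at $\beta$ gives $\hat\beta-\beta=O_p(n^{-1/2})$, and Taylor's theorem gives the expansion of $\hat\beta$. At $\hat\beta$, the criterion without $x_j$ has gradient $-g(x_j,\hat\beta)/n$, so $|\Delta_j|\le C\kappa_j$.

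Put $\hat H=-n^{-1}\sum_i\nabla_bg(x_i,\hat\beta)$, so that $\hat H=H+O_p(n^{-1/2})$. Expand both sides of

$$\sum_{i=1}^ng(x_i,\hat\beta^{(j)})=g(x_j,\hat\beta^{(j)})$$

about $\hat\beta$. With probability tending to one, for all $j$,

$$|\hat H\Delta_j-g(x_j,\hat\beta)|\le C\kappa_j^2/n .$$

Averaging over $j$ and using $\sum_jg(x_j,\hat\beta)=0$ gives $\bar\Delta=O_p(1/n)$. The same inequality gives $\max_j|\Delta_j-\psi(x_j)|=O_p(n^{-1/2}\max_j\kappa_j)=o_p(1)$. ∎

**Proof of Lemma 2.** Each of the functions in question has Fourier transform $M(\xi/(An))\hat\ell_1(\xi)$ for a fixed multiplier $M$.

For $\ell_1-\mu_A$, the multiplier is $1-\hat\nu(\xi)=O(\min(1,\xi^2))$, and (2.1) applies.

For $\mu_{2A}-\mu_A$ and $(An)^{-k}\mu_A^{(k)}$, the multipliers are $\hat\nu(\xi/2)-\hat\nu(\xi)$ and $(i\xi)^k\hat\nu(\xi)$. Both are $O(\min(1,\xi^2)/(1+|\xi|))$. Plancherel's theorem and (2.1) give the case $q=2$. Fourier inversion and the Cauchy–Schwarz inequality give $q=\infty$, since $\int(1+|\xi|/(An))^{-2}d\xi=2An$. The remaining cases follow from $\|v\|_q\le\|v\|_2^{2/q}\|v\|_\infty^{1-2/q}$. ∎

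**Proof of Lemma 5.** For a row vector $a$, let $Z=a\psi(x)$ with $x\sim F$, and define

$$K(a,w)=\begin{cases}E(Z-w)_+,&w\ge0,\\E(w-Z)_+,&w<0.\end{cases}$$

Then

$$0\le K(a,w)\le\frac{C(1+|a|)^3}{(1+|w|)^2},\qquad|K(a,w)-K(\tilde a,w)|\le C|a-\tilde a|.\tag{A.1}$$

Put $v_A=n^{-2}\mu_A''$. By Lemma 2, $\|v_A\|_2=O(\omega_n)$ for fixed $A$. Since $EZ=0$, Taylor's formula with integral remainder gives

$$\gamma_A(x,b)=-\int K(a(x),w)\,v_A(m(x,b)-w/n)\,dw.\tag{A.2}$$

(i) Choose $q\in(2,3)$ with $1/2-1/q<\varepsilon$, where $\varepsilon$ is as in (3.7). By (A.1), (A.2), Minkowski's inequality, and Lemmas 1(i) and 2,

$$\|\gamma_1\|_{L^r(F)}\le C\|v_1\|_r\le Cn^{1/2-1/r}\omega_n .$$

For $\gamma_A-\gamma_1$ we use the original definition. The integral over $|z|>\sqrt n$ is negligible, hence $o(\omega_n)$. By Lemma 1(i), the rest has $L^r(F)$ norm at most $C\|\mu_A-\mu_1\|_r$. Lemma 2 and (3.7) give

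$$\|\mu_A-\mu_1\|_r\le Cn^{1/2-1/r}\omega_n\sum_{k\ge0}2^{k(1/2-1/r-\varepsilon)}.$$

The series converges, and the bound is free of $A$.

(ii) Let $\varphi$ be a compactly supported $C^2$ function, and put $L(b)=E[\varphi(x)\mu_A(m(x,b))]$. By Lemma 1(i), its first two derivatives on $B$ are bounded uniformly in $n$. Since $G$ has mean zero and the region $|z|>\sqrt n$ is negligible,

$$E[\varphi(x)\gamma_A(x,b_n)]=L(b_n)-\int L(b_n-z/n)\,G(dz)=O(n^{-2})=o(\omega_n).$$

Such $\varphi$ are dense in $L^2(F)$, and $\gamma_A/\omega_n$ is bounded in $L^2(F)$ by (i).

(iii) We invert (A.2) approximately by freezing the coefficient $a$. By (2.1) and (3.7),

$$\int_{|\xi|>A_0n}|\hat\ell_1|^2\le CA_0^{-2\varepsilon}\omega_n^2 .$$

Fix a large power of two $A_0$. Then (2.1) gives $\int_{|\xi|\le A_0n}(\xi/n)^4|\hat\ell_1|^2\ge c\omega_n^2$.

Let $K_0$ have a smooth, compactly supported Fourier transform equal to one on $[-A_0,A_0]$. Since $\hat\nu\ge1/2$ on $[-1,1]$, for every $A\ge A_0$,

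$$\Big\|\int K_0(w)\,v_A(\cdot-w/n)\,dw\Big\|_2\ge c\,\omega_n,\tag{A.3}$$

with $c$ free of $A$.

Fix $\zeta$, and change variables from $s_l$ to $u=m(x,b_n)$ as in the proof of Lemma 1. Hold $s_{-l}$ fixed in the unit cube. Let $I$ be a compact interval whose interior contains the support of $\ell_1$. For $u\in I$, let $a_n(u)$ be the resulting value of $a(x)$, and extend $a_n$ continuously by constants outside $I$. By (c), these functions are uniformly Lipschitz and take values in a fixed compact set $\mathcal A$ that excludes zero. Define

$$\tilde\gamma(u)=\int K(a_n(u),w)\,v_A(u-w/n)\,dw .$$

On $I$ this equals $-\gamma_A$. Outside $I$, only $|w|\ge cn$ contributes, so (A.1) gives $\|\tilde\gamma1_{I^c}\|_2=o(\omega_n)$.

The Fourier transform of $K(a,\cdot)$ is

$$\hat K(a,\xi)=\frac{1-Ee^{-i\xi Z}}{\xi^2},\qquad\hat K(a,0)=\tfrac12EZ^2 .$$

It is smooth in $(a,\xi)$ because $\psi$ has all moments. For $a\ne0$, condition (d) makes $a\psi$ a nonconstant continuous function of $s$ for some value of the discrete coordinate. The density is positive, so the support of $Z$ contains an interval. Hence $\hat K(a,\xi)$ never vanishes.

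We may therefore define $K^*(a,\cdot)$ as the function with Fourier transform $\hat K_0/\hat K(a,\cdot)$. Its convolution with $K(a,\cdot)$ is $K_0$. Two integrations by parts give $|K^*(a,w)|\le C(1+|w|)^{-2}$ for $a\in\mathcal A$. Now

$$\begin{aligned}&\int K^*(a_n(u),w)\,\tilde\gamma(u-w/n)\,dw-\int K_0(w)\,v_A(u-w/n)\,dw\\&\quad=\iint K^*(a_n(u),w)\,\big\{K(a_n(u-w/n),\tilde w)-K(a_n(u),\tilde w)\big\}\,v_A\Big(u-\frac{w+\tilde w}n\Big)\,dw\,d\tilde w .\end{aligned}$$

By (A.1), the expression in braces is at most $C\min\{|w|/n,(1+|\tilde w|)^{-2}\}$ in absolute value. Minkowski's inequality and dominated convergence show that the right side has $L^2$ norm $o(\|v_A\|_2)=o(\omega_n)$, uniformly in $s_{-l}$.

The first integral on the left has $L^2$ norm at most $C\|\tilde\gamma\|_2$, with $C$ free of $A$. With (A.3), this gives $\|\tilde\gamma1_I\|_2\ge c\omega_n$ for large $n$. Square this inequality and integrate over $s_{-l}$. Since $f$ is bounded below on compact sets, (iii) follows. ∎
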